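\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\op{\bar p}
\def\ov{\bar v}
\def\oy{\bar y}
\def\ve{\varepsilon}
\def\kk{\kappa}
\def\ph{\varphi}
\def\vt{\vartheta}
\def\Hat{\widehat}
\def\wto{\rightharpoonup}
\def\cH{{\cal H}}
\def\cG{{\cal G}}
\def\gph{\mathop{\rm gph}}
\def\diam{\mathop{\rm diam}}
\def\eop{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf POINTBASED CHARACTERIZATIONS OF FULL STABILITY\\
FOR PARAMETRIC VARIATIONAL SYSTEMS IN HILBERT SPACES}
\end{center}
\begin{center}
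Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} Mordukhovich and Nghia characterized H\"olderian full stability of parametric variational systems in Hilbert spaces by a coderivative inequality that must hold uniformly at all points near the reference solution. For general prox-regular potentials, pointbased characterizations have been confined to finite dimensions, even in the case of tilt stability. We derive two pointbased characterizations in an arbitrary Hilbert space under the original assumptions. The first combines positive-definiteness of a mixed limiting second-order subdifferential with a compactness condition of Legendre type. The second requires that a suitably defined spectrum of the second-order subdifferential contain no nonpositive number. The least spectral value is the exact stability modulus. We also obtain a sharp bound for the H\"older constant and a pointbased characterization of Lipschitzian full stability, and we treat variational inequalities without polyhedricity. Examples show that the compactness condition cannot be omitted and that the finite-dimensional form of the criterion cannot be retained.\\[1ex]
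{\em Mathematics Subject Classification}. Primary 49J53; Secondary 49J52, 90C31.\\[1ex]
{\em Key words and phrases}. Parametric variational systems, full stability, tilt stability, prox-regularity, second-order subdifferentials, mixed coderivatives, Legendre forms.}

\section{Introduction}

This paper is a contribution to second-order variational analysis in infinite dimensions. It concerns {\em parametric variational systems} (PVS)
\begin{equation}\label{pvs}
v\in f(x,p)+\partial_x g(x,p).
\end{equation}
The {\em decision} variable $x$ and the {\em canonical} parameter $v$ belong to a real Hilbert space $X$, and the {\em basic} parameter $p$ belongs to a metric space $(P,d)$. The {\em base} $f\colon X\times P\to X$ is smooth in $x$, and $\partial_xg$ is the partial limiting subdifferential of a lower semicontinuous (l.s.c.) {\em potential} $g\colon X\times P\to(-\infty,\infty]$. The model covers variational inequalities and the stationarity systems of constrained optimization, whose stability theory goes back to Robinson \cite{R}. Our aim is to recognize fully stable solutions of \eqref{pvs} by {\em pointbased} conditions, that is, by limiting constructions computed at the solution itself.

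Poliquin and Rockafellar \cite{PR} characterized tilt-stable minimizers of continuously prox-regular functions on $\R^n$ by positive-definiteness of the limiting second-order subdifferential. Levy, Poliquin and Rockafellar \cite{LPR} extended this to full stability. Mordukhovich and Nghia carried these notions to Hilbert spaces, added a H\"olderian version \cite{MN14,MN15}, and then defined full stability for \eqref{pvs}. Their main result \cite[Theorem~4.2]{MN} characterizes H\"olderian full stability by a uniform inequality for regular coderivatives on a {\em neighborhood} of the reference point. Their pointbased result \cite[Theorem~4.7]{MN} treats only the Lipschitzian property and needs $X$ and $P$ to be finite-dimensional.

Later work has kept this division. The Hilbert space theory was extended to nonsmooth bases in \cite{MNP} and to variational convexity in \cite{KKMP}. The pointbased theory was freed from subdifferential continuity and supplied with exact moduli and new second-order constructions in \cite{BR,G,KMPV}, all in $\R^n$. The infinite-dimensional pointbased criteria known to us require special structure, such as a polyhedric constraint set \cite{MN14,MN,MNP}. Even there, the sufficient condition in \cite[Theorem~5.4]{MN} uses weak limits of critical cones, whereas the necessary one uses strong limits. Two facts stand in the way: unit vectors may converge weakly to zero, and the inner product is not jointly weakly continuous.

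Our main result, Theorem~\ref{main}, has exactly the assumptions of \cite[Theorem~4.2]{MN} and strengthens that theorem in two respects. First, it replaces the neighborhood inequality by either of two pointbased conditions, each necessary and sufficient. To our knowledge, this is new in infinite dimensions even for tilt stability. Like the coderivative criterion for metric regularity \cite[Theorem~4.18]{M}, each condition includes a sequential compactness requirement that is automatic in finite dimensions. Second, the theorem gives an explicit H\"older constant that does not depend on the skew part of $\nabla_xf$. The constant produced by the proof in \cite{MN} grows exponentially with the norm of this part. For $P=\R^n$ our constant is expressed through the diameter of the multiplier set, and it cannot be improved.

The paper proceeds as follows. Section~2 fixes the assumptions and defines the limiting constructions. Section~3 shows that the best constant in the neighborhood inequality is attained on approximate eigenvectors. Section~4 contains the main theorem and its Lipschitzian counterpart. Section~5 applies them to variational inequalities with arbitrary convex potentials, and Section~6 establishes sharpness.

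We write $\to$ for norm convergence, $\wto$ for weak convergence, $g_p:=g(\cdot,p)$, and $(a\otimes a)z:=\la a,z\ra a$. All linear operators are bounded. By convention, $\inf\emptyset=\min\emptyset=1/0=\infty$.

\section{Second-Order Constructions and Standing Assumptions}

Let $\psi$ be an l.s.c.\ function on a Hilbert space, finite at $x$. Its {\em regular subdifferential} $\Hat\partial\psi(x)$ consists of all $\xi$ with $\psi(x')\ge\psi(x)+\la\xi,x'-x\ra+o(\|x'-x\|)$. Its {\em limiting subdifferential} $\partial\psi(x)$ consists of the weak limits of $\xi_k\in\Hat\partial\psi(x_k)$ with $x_k\to x$ and $\psi(x_k)\to\psi(x)$. For a multifunction $F$, the {\em regular coderivative} relation $z\in\Hat D^*F(x,u)(w)$ means that $(x,u)\in\gph F$ and
\[
\la z,x'-x\ra-\la w,u'-u\ra\le o(\|x'-x\|+\|u'-u\|)\quad\mbox{for }(x',u')\in\gph F.
\]
Weak limits of such pairs $(w,z)$ along $(x_k,u_k)\to(x,u)$ form the {\em limiting coderivative} $D^*F(x,u)$. We use three standard facts.

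{\bf(F1)} For single-valued $F$ we have $\Hat\partial\la\zeta,F\ra(y)\subset\Hat D^*F(y)(\zeta)$, with equality if $F$ is Lipschitz near $y$. If $F$ is Fr\'echet differentiable at $y$, then $\Hat D^*F(y)(\zeta)=\{\nabla F(y)^*\zeta\}$.

{\bf(F2)} If $\psi$ is continuous near a segment $[y,y']$ and $\ve>0$, then some point within distance $\ve$ of the segment has a regular subgradient $\xi$ with $\psi(y')-\psi(y)\le\la\xi,y'-y\ra+\ve$; see \cite[Corollary~3.50]{M}.

{\bf(F3)} If $\psi_1$ is Lipschitz near $y$, $\psi_2$ is l.s.c., $\xi\in\Hat\partial(\psi_1+\psi_2)(y)$, and $\ve>0$, then there are $\xi_i\in\Hat\partial\psi_i(y_i)$ with $\|y_i-y\|\le\ve$ and $\|\xi-\xi_1-\xi_2\|\le\ve$; see \cite[Theorem~2.33]{M}.
\medskip

Let $S(v,p)$ be the solution set of \eqref{pvs}. Fix $\ox\in S(\ov,\op)$ and put $\hat v:=\ov-f(\ox,\op)$. The following assumptions from \cite{MN} are in force throughout.

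{\bf(A1)} Near $(\ox,\op)$ the base $f$ is differentiable in $x$ uniformly in $p$, and Lipschitz in $p$ with a constant $L_f$ independent of $x$. Moreover, $\nabla_xf$ is continuous at $(\ox,\op)$.

{\bf(A2)} The potential is parametrically continuously prox-regular. This means that $g(x,p)\to g(\ox,\op)$ as $(x,p,u)\to(\ox,\op,\hat v)$ in $\gph\partial_xg$, and that for some $r\ge0$
\[
g(x',p)\ge g(x,p)+\la u,x'-x\ra-\tfrac r2\|x'-x\|^2
\]
whenever $x'$ is near $\ox$ and $(x,p,u)\in\gph\partial_xg$ is near $(\ox,\op,\hat v)$.

{\bf(A3)} The epigraph of $g_p$ is Lipschitz-like in $p$. Explicitly, there is $L\ge0$ with the following property. If $g(x,p)\le\alpha$, $(x,\alpha)$ is near $(\ox,g(\ox,\op))$, and $p,p'$ are near $\op$, then some $x'$ satisfies $\|x'-x\|\le Ld(p,p')$ and $g(x',p')\le\alpha+Ld(p,p')$.

\begin{Definition}{\bf(full stability \cite{MN}).} The solution $\ox$ is {\sc H\"olderian fully stable} with moduli $\kk,\ell>0$ if there is a neighborhood $V\times Q\times U$ of $(\ov,\op,\ox)$ such that $S(v,p)\cap U$ is a singleton $\{\vt(v,p)\}$ on $V\times Q$ and
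\begin{equation}\label{fs}
\big\|(v_1-v_2)-2\kk[\vt(v_1,p_1)-\vt(v_2,p_2)]\big\|\le\|v_1-v_2\|+\ell\,d(p_1,p_2)^{1/2}
\end{equation}
for all $(v_i,p_i)\in V\times Q$. It is {\sc Lipschitzian fully stable} if the exponent $1/2$ can be replaced by $1$.
\end{Definition}

We call $(w_k,z_k)$ a {\em test sequence} if
\[
z_k\in(\Hat D^*\partial g_{p_k})(x_k,u_k)(w_k)\quad\mbox{for some }(x_k,p_k,u_k)\to(\ox,\op,\hat v).
\]
Passing to a subsequence, or multiplying each pair by a positive number, gives another test sequence. A test sequence is {\em normalized} if $\|w_k\|=1$ for all $k$. For a self-adjoint operator $A$, put
\[
\kk(A):=\inf\Big\{\liminf_{k\to\infty}\la Aw_k+z_k,w_k\ra\;\Big|\;(w_k,z_k)\mbox{ is a normalized test sequence}\Big\}.
\]
Equivalently, $\kk(A)$ is the supremum of those $\kk_0\in\R$ for which
\begin{equation}\label{nbh}
\la Aw+z,w\ra\ge\kk_0\|w\|^2\quad\mbox{for all }w\in X,\;z\in(\Hat D^*\partial g_p)(x,u)(w)
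\end{equation}
at all $(x,p,u)\in\gph\partial_xg$ in some neighborhood of $(\ox,\op,\hat v)$. The neighborhood characterizations in \cite[Theorems~4.2 and 4.6]{MN}, on which we build, read as follows.

\begin{Theorem}{\bf(Mordukhovich and Nghia).}\label{MN} Let $A$ be the self-adjoint part of $\nabla_xf(\ox,\op)$.

{\bf(a)} $\ox$ is H\"olderian fully stable if and only if $\kk(A)>0$. In this case $\kk(A)$ is the supremum of the moduli $\kk$ available in \eqref{fs}.

{\bf(b)} $\ox$ is Lipschitzian fully stable if and only if $\kk(A)>0$ and the multifunction $p\mapsto\gph\partial g_p$ is Lipschitz-like around $(\op,(\ox,\hat v))$.
\end{Theorem}

\begin{Definition}{\bf(limiting constructions at the reference point).}\label{lim} Let $A$ be self-adjoint.

$\bullet$ $\cH_A(w)$ is the set of all $z$ such that $w_k\wto w$ and $Aw_k+z_k\to z$ for some test sequence.

$\bullet$ The pair $(A,g)$ is {\sc partially sequentially normally compact} {\rm(PSNC)} if $w_k\to0$ for every test sequence with $w_k\wto0$ and $Aw_k+z_k\to0$.

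$\bullet$ The pair $(A,g)$ satisfies the {\sc Legendre condition} if $w_k\to0$ for every test sequence with $w_k\wto0$ and $\limsup\la Aw_k+z_k,w_k\ra\le0$.

$\bullet$ The {\sc spectrum} $\sigma(A,g)$ is the set of all $\lambda\in\R$ such that $Aw_k+z_k-\lambda w_k\to0$ for some normalized test sequence.
\end{Definition}

These notions adapt familiar ones. Without the parameter $p$, the mapping $\cH_A$ is the reversed mixed coderivative of $A+\partial g$, and PSNC is the property of that name for the inverse of $A+\partial g$; see \cite{M}. For $g=0$, the set $\sigma(A,g)$ is the usual spectrum of $A$ by Weyl's criterion, and the Legendre condition says that $\la Aw,w\ra$ is a {\em Legendre form} \cite{BS,H}. A nondegeneracy condition of a similar kind is used by Christof and Wachsmuth \cite{CW} to study quadratic growth.

\section{The Spectrum of the Second-Order Subdifferential}

In this section $A$ is any self-adjoint operator. We show that $\kk(A)$ is the least element of $\sigma(A,g)$, as it is in the linear case. Translating $X$, we assume in Sections~3 and 4 that $\ox=0$. Fix $s>r+\|A\|$ and put
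\begin{equation}\label{h}
a:=s-r-\|A\|,\qquad h(x,p):=g(x,p)-g(0,\op)-\la\hat v,x\ra+\tfrac12\la(A+sI)x,x\ra.
\end{equation}
Thus $\partial h_p(x)=\partial g_p(x)-\hat v+(A+sI)x$. The first lemma is known in substance; cf.\ \cite{BT,MN14,MNP}. We prove it in the form needed below.

\begin{Lemma}{\bf(parametric resolvents).}\label{res} There are $\rho>0$, an open ball $V$ about $0$, and a neighborhood $Q$ of $\op$ such that, for $(y,p)\in V\times Q$, the inclusion $y\in\partial h_p(x)$ has exactly one solution $x=R_p(y)$ with $\|x\|<\rho$. This solution attains the maximum in
\[
\ph_p(y):=\max\big\{\la y,x\ra-h(x,p)\;\big|\;\|x\|\le\rho\big\}.
\]
The function $\ph_p$ is convex and differentiable on $V$, and its gradient $R_p$ is Lipschitz with constant $1/a$. Moreover, $R_p(y)\to0$ as $(y,p)\to(0,\op)$.
\end{Lemma}
{\bf Proof.} By (A2) there is $\rho>0$ such that
\begin{equation}\label{grow}
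h(x',p)\ge h(x,p)+\la y,x'-x\ra+\tfrac a2\|x'-x\|^2
\end{equation}
whenever $y\in\partial h_p(x)$ and $\|x\|,\|x'\|,\|y\|,d(p,\op)\le2\rho$. In particular, $h(x',\op)\ge\frac a2\|x'\|^2$ for $\|x'\|\le2\rho$. Adding two copies of \eqref{grow} gives, within the same ranges,
\begin{equation}\label{exp}
a\|x-x'\|\le\|y-y'\|\quad\mbox{if }y\in\partial h_p(x),\;y'\in\partial h_p(x').
\end{equation}
Since $h-g$ is locally Lipschitz and independent of $p$, the function $h$ satisfies (A3) with some constant $C$. After decreasing $\rho$, it does so for $\|x\|,|\alpha|,d(p,\op),d(p',\op)\le\rho$.

Let $(y,p)$ be close to $(0,\op)$. Put $\delta:=Cd(p,\op)$, and let $m$ be the infimum of $h_p-\la y,\cdot\ra$ over the ball $\|x\|\le\rho$. Applying (A3) to pass from $(0,\op)$ to the parameter $p$ gives $m\le\delta+\rho\|y\|$. Next, let $\|x\|\le\rho$ and $h(x,p)\le\rho$. Applying (A3) with $\alpha:=\max\{h(x,p),-\rho\}$ and $p'=\op$ gives $\alpha+\delta\ge\frac a2(\|x\|-\delta)_+^2$. Since $\delta<\rho$, this forces $\alpha=h(x,p)$, and so
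\[
h(x,p)\ge\tfrac a2(\|x\|-\delta)_+^2-\delta.
\]
Hence $m$ is finite. Every minimizing sequence satisfies $\limsup h(x_k,p)\le\delta+2\rho\|y\|<\rho$, and therefore
\[
\limsup_{k\to\infty}\|x_k\|\le\gamma(y,p):=\delta+2\sqrt{(\delta+\rho\|y\|)/a}.
\]
Choose $V$ and $Q$ so small that all of the above applies and $\gamma<\rho$ on $V\times Q$.

Stegall's variational principle \cite[Section~1.4]{CLSW} provides $y_k\to y$ such that $h_p-\la y_k,\cdot\ra$ attains its minimum over the ball at some $x_k$. These points form a minimizing sequence for $m$. For large $k$ they lie in the open ball, so $y_k\in\partial h_p(x_k)$. By \eqref{exp} they converge to some $x$ with $\|x\|\le\gamma(y,p)$. Lower semicontinuity shows that $x$ is a minimizer, whence $y\in\partial h_p(x)$. Uniqueness and the Lipschitz estimate follow from \eqref{exp}. Finally, $R_p$ is a continuous selection of the subdifferential of the convex function $\ph_p$, so it is the gradient of $\ph_p$.\eop

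Near the reference point, the affine isomorphism $(x,u)\mapsto(y,x)$ with $y=u-\hat v+(A+sI)x$ maps $\gph\partial g_p$ onto $\gph R_p$. Substituting it into the definition of the regular coderivative and using (F1), we obtain
\begin{equation}\label{dict}
z\in(\Hat D^*\partial g_p)(x,u)(w)\iff-w\in\Hat\partial\la-\zeta,R_p\ra(y),\quad\mbox{where }\zeta:=z+(A+sI)w.
\end{equation}
Let $\Lambda\in[0,1/a]$ be the infimum of the numbers that are Lipschitz constants of $R_p$ on a common neighborhood of $0$ for all $p$ near $\op$.

\begin{Theorem}{\bf(attainment at the bottom of the spectrum).}\label{spec} We have
\[
\min\sigma(A,g)=\kk(A)=\Lambda^{-1}-s\ge-r-\|A\|.
\]
\end{Theorem}
{\bf Proof.} Take $\Lambda'>\Lambda$. Choose an open ball $V'\subset V$ about $0$ and a neighborhood $Q'\subset Q$ of $\op$ such that $R_p$ is $\Lambda'$-Lipschitz on $V'$ for all $p\in Q'$. We claim that $R_p-\frac{\Lambda'}2I$ is $\frac{\Lambda'}2$-Lipschitz on $V'$. This is a local form of the Baillon--Haddad theorem \cite{BH,PV}. To check it, fix $y_1,y_2\in V'$ and a unit vector $e$, restrict $\ph_p$ to the span of $y_1,y_2,e$, and mollify near $[y_1,y_2]$. The Hessians of the mollified functions are symmetric with eigenvalues in $[0,\Lambda']$, so they differ from $\frac{\Lambda'}2I$ by at most $\frac{\Lambda'}2$ in norm. Integrating along the segment and passing to the limit gives
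\[
\big\la R_p(y_1)-R_p(y_2)-\tfrac{\Lambda'}2(y_1-y_2),e\big\ra\le\tfrac{\Lambda'}2\|y_1-y_2\|,
\]
which proves the claim.

It follows that every pair $(w,\zeta)$ in \eqref{dict} with $(y,p)\in V'\times Q'$ satisfies $\|w-\frac{\Lambda'}2\zeta\|\le\frac{\Lambda'}2\|\zeta\|$. Squaring, we get
\begin{equation}\label{coco}
\|w\|^2\le\Lambda'\la\zeta,w\ra.
\end{equation}
Letting $\Lambda'\downarrow\Lambda$ yields $\kk(A)\ge\Lambda^{-1}-s\ge a-s=-r-\|A\|$. Directly from the definitions, $\lambda\ge\kk(A)$ for every $\lambda\in\sigma(A,g)$. This settles the case $\Lambda=0$. For $\Lambda>0$ it remains to show that $\Lambda^{-1}-s\in\sigma(A,g)$.

By the definition of $\Lambda$, there are $y_k,y_k'\to0$, $p_k\to\op$, and unit vectors $\zeta_k$ such that
\[
\la-\zeta_k,R_{p_k}(y_k')-R_{p_k}(y_k)\ra>(\Lambda-1/k)\|y_k'-y_k\|.
\]
Then (F2) gives $y_k''\to0$ and $-w_k\in\Hat\partial\la-\zeta_k,R_{p_k}\ra(y_k'')$ with $\|w_k\|>\Lambda-1/k$. For each $\Lambda'>\Lambda$, inequality \eqref{coco} applies to $(w_k,\zeta_k)$ when $k$ is large. Since $\la\zeta_k,w_k\ra\le\|w_k\|$, we conclude that $\|w_k\|\to\Lambda$ and $\la\zeta_k,w_k\ra\to\Lambda$. Therefore
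\[
\|\Lambda\zeta_k-w_k\|^2=\Lambda^2-2\Lambda\la\zeta_k,w_k\ra+\|w_k\|^2\to0.
\]
Put $z_k:=\zeta_k-(A+sI)w_k$. By \eqref{dict} and Lemma~\ref{res}, $(w_k,z_k)$ is a test sequence, and $Aw_k+z_k-(\Lambda^{-1}-s)w_k\to0$. Normalizing it completes the proof.\eop

The equality $\kk(A)=\Lambda^{-1}-s$ corresponds to the modulus formulas in \cite{MN14,MN15}. What we need in addition is attainment on approximate eigenvectors. In $\R^n$ and without parameters, this attainment is implicit in Gfrerer's formulas in terms of symmetric matrices \cite{G}.

\section{Pointbased Characterizations of Full Stability}

From now on, $A$ is the self-adjoint part of $\nabla_xf(\ox,\op)$. When $P=\R^n$, define the {\em multiplier set}
\[
Y:=\big\{q\in\R^n\;\big|\;\exists\,(x_k,p_k)\to(\ox,\op),\;(u_k,q_k)\in\Hat\partial g(x_k,p_k)\mbox{ with }(u_k,q_k)\to(\hat v,q)\big\}.
\]
It is bounded by (A2) and (A3), and it equals $\{q\,|\,(\hat v,q)\in\partial g(\ox,\op)\}$ if $\dim X<\infty$. Put
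\[
\Delta:=\diam Y\;\mbox{ if }P=\R^n,\qquad\Delta:=2L(1+\|\hat v\|)\;\mbox{ for any other metric space }P.
\]

\begin{Theorem}{\bf(pointbased characterizations of H\"olderian full stability).}\label{main} Let $X$ be a Hilbert space, let $P$ be a metric space, and let {\rm(A1)--(A3)} hold. The following are equivalent:

{\bf(i)} $\ox$ is a H\"olderian fully stable solution of \eqref{pvs} for $(\ov,\op)$.

{\bf(ii)} The pair $(A,g)$ satisfies the Legendre condition, and
\begin{equation}\label{pd}
\la z,w\ra>0\quad\mbox{whenever }z\in\cH_A(w),\;w\ne0.
\end{equation}

{\bf(iii)} For each $t\ge0$, the pair $(A+tI,g)$ is PSNC and $0\in\cH_{A+tI}(w)$ only for $w=0$. Equivalently, $\sigma(A,g)\subset(0,\infty)$.

\noindent Suppose these conditions hold, and put $\kk^*:=\min\sigma(A,g)\in(0,\infty]$. Then \eqref{fs} is valid, on suitable neighborhoods, for every choice of
\begin{equation}\label{moduli}
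0<\kk<\kk^*\quad\mbox{and}\quad\ell>2\kk\sqrt{\Delta/\kk^*},
\end{equation}
and it is not valid for any $\kk>\kk^*$.
\end{Theorem}

In particular, if $P=\R^n$ and the multiplier is unique, then $\ell$ can be taken arbitrarily small. The proof uses two lemmas. The first extends Hestenes' theorem \cite{H} that a Legendre form becomes elliptic after a finite-rank correction.

\begin{Lemma}{\bf(finite-rank correction).}\label{rank} If $(A,g)$ satisfies the Legendre condition, then $\kk(A+t\Pi)>0$ for some $t>0$ and some orthogonal projection $\Pi$ of finite rank.
\end{Lemma}
{\bf Proof.} Suppose not. We construct a normalized test sequence inductively. Given $w_1,\dots,w_{k-1}$, let $\Pi_k$ be the orthogonal projection onto their span, with $\Pi_1=0$. Since $\kk(A+k\Pi_k)\le0$, there are a point $(x_k,p_k,u_k)$ within distance $1/k$ of $(\ox,\op,\hat v)$, a unit vector $w_k$, and $z_k\in(\Hat D^*\partial g_{p_k})(x_k,u_k)(w_k)$ such that
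\[
\la Aw_k+z_k,w_k\ra+k\|\Pi_kw_k\|^2\le1/k.
\]
The first term is bounded below because $\kk(A)>-\infty$ by Theorem~\ref{spec}. Hence $\Pi_kw_k\to0$, and so $\la w_k,w_j\ra\to0$ for each fixed $j$. The sequence is bounded and lies in the closed span of the $w_j$, so $w_k\wto0$. As $\|w_k\|=1$ and $\limsup\la Aw_k+z_k,w_k\ra\le0$, the Legendre condition fails.\eop

\begin{Lemma}{\bf(mixed differences of the conjugate functions).}\label{osc} Let $\ph_p$ be as in Lemma~{\rm\ref{res}}, and let $\ve>0$. For all $y,y'$ near $0$ and $p_1,p_2$ near $\op$ we have
\[
\ph_{p_1}(y')-\ph_{p_1}(y)+\ph_{p_2}(y)-\ph_{p_2}(y')\le(\Delta+\ve)\,d(p_1,p_2).
\]
\end{Lemma}
{\bf Proof.} Put $\mu_y(p):=-\ph_p(y)$ and $x:=R_p(y)$. As $(y,p)\to(0,\op)$, we have $x\to0$, and $g(x,p)\to g(0,\op)$ by (A2). Take the point $x'$ given by (A3) for $\alpha=g(x,p)$ and a parameter $p'$. By \eqref{h},
\[
\mu_y(p')-\mu_y(p)\le h(x',p')-h(x,p)-\la y,x'-x\ra\le L\big(1+\|\hat v\|+o(1)\big)d(p,p')
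\]
as $(y,p,p')\to(0,\op,\op)$. Two applications of this estimate prove the lemma with $\Delta=2L(1+\|\hat v\|)$.

Now let $P=\R^n$ and $q\in\Hat\partial\mu_y(p)$. For $(x',p')$ near $(x,p)$,
\[
h(x',p')-\la y,x'\ra\ge\mu_y(p')\ge h(x,p)-\la y,x\ra+\la q,p'-p\ra+o(\|p'-p\|).
\]
Thus $(y,q)\in\Hat\partial h(x,p)$, that is, $(\hat v+y-(A+sI)x,q)\in\Hat\partial g(x,p)$. The vectors $q$ are uniformly bounded by the first part of the proof. All their cluster points as $(y,p)\to(0,\op)$ lie in $Y$, so ${\rm dist}(q,Y)\le\ve/2$ for $(y,p)$ near $(0,\op)$. By (F2), on a smaller neighborhood,
\[
\mu_y(p_1)-\mu_y(p_2)\le\sup_{q\in Y}\la q,p_1-p_2\ra+\tfrac\ve2\|p_1-p_2\|.
\]
Adding the same estimate for $\mu_{y'}(p_2)-\mu_{y'}(p_1)$ proves the lemma with $\Delta=\diam Y$.\eop

\noindent{\bf Proof of Theorem~\ref{main}.} By Theorem~\ref{MN}(a), assertion (i) means that $\kk(A)>0$.

{\bf(i)$\Longleftrightarrow$(iii).} We first check that the two forms of (iii) agree. If $-t\in\sigma(A,g)$, take a normalized test sequence with $(A+tI)w_k+z_k\to0$ and $w_k\wto w$. If $w\ne0$, then $0\in\cH_{A+tI}(w)$. If $w=0$, then $(A+tI,g)$ is not PSNC. Conversely, either of these failures gives a test sequence with $(A+tI)w_k+z_k\to0$ and with $\|w_k\|$ bounded away from zero. Normalizing it shows that $-t\in\sigma(A,g)$. Theorem~\ref{spec} now gives the equivalence with (i), together with $\kk^*=\kk(A)$.

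{\bf(i)$\Longrightarrow$(ii).} Fix $\kk_0\in(0,\kk(A))$. By \eqref{nbh}, every test sequence satisfies $\la Aw_k+z_k,w_k\ra\ge\kk_0\|w_k\|^2$ for large $k$. This gives the Legendre condition. If $w_k\wto w$ and $Aw_k+z_k\to z$, then the left-hand side tends to $\la z,w\ra$. Hence $\la z,w\ra\ge\kk_0\|w\|^2$, and \eqref{pd} follows.

{\bf(ii)$\Longrightarrow$(i).} Suppose that $\kk(A)\le0$. Take $t$ and $\Pi$ from Lemma~\ref{rank}. As in the Birman--Schwinger method of spectral theory, we vary the coefficient of the compact term. The function $c(\tau):=\kk(A+\tau\Pi)$ satisfies
\[
c(\tau)\le c(\tau')\le c(\tau)+\tau'-\tau\quad\mbox{for }\tau\le\tau',
\]
and $-\infty<c(0)\le0<c(t)$. It is therefore finite and continuous, and $c(\tau)=0$ for some $\tau\in[0,t)$. Theorem~\ref{spec}, applied to $A+\tau\Pi$, gives a normalized test sequence with
\[
Aw_k+z_k+\tau\Pi w_k\to0.
\]
We may assume that $w_k\wto w$. Since $\Pi$ has finite rank, $Aw_k+z_k$ converges {\em in norm} to $z:=-\tau\Pi w$. Thus $z\in\cH_A(w)$, and
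\[
\la Aw_k+z_k,w_k\ra\to\la z,w\ra=-\tau\|\Pi w\|^2\le0.
\]
The Legendre condition excludes $w=0$, and \eqref{pd} excludes $w\ne0$. This contradiction proves (i).

{\bf The moduli.} For $p_1=p_2$, inequality \eqref{fs} is equivalent to strong monotonicity with modulus $\kk$, so it persists when $\kk$ decreases. By Theorem~\ref{MN}(a) it holds locally for each $\kk\in(0,\kk^*)$, and \eqref{fs} fails for $\kk>\kk^*$. By the triangle inequality, it remains to show that
\begin{equation}\label{hol}
\limsup_{v\to\ov,\;p_1,p_2\to\op,\;p_1\ne p_2}\frac{\|\vt(v,p_1)-\vt(v,p_2)\|^2}{d(p_1,p_2)}\le\frac{\Delta}{\kk^*}.
\end{equation}
We use a dual version of the usual comparison of two quadratic growth inequalities; cf.\ \cite[Section~4.4]{BS}. Fix $\kk\in(0,\kk^*)$ and $\ve\in(0,\kk)$. Put
\[
x_i:=\vt(v,p_i),\qquad y_i:=v-f(x_i,p_i)-\hat v+(A+sI)x_i,\qquad e:=x_1-x_2.
\]
All these vectors tend to $0$ in the limit under consideration, and $x_i=R_{p_i}(y_i)$. Since $\la\nabla_xf(\ox,\op)e,e\ra=\la Ae,e\ra$, assumption (A1) gives, close to the limit,
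\begin{equation}\label{lin}
\la y_1-y_2,e\ra\le(s+\ve)\|e\|^2+L_f\,d(p_1,p_2)\|e\|.
\end{equation}
By Theorem~\ref{spec}, the gradients of the convex functions $\ph_{p_i}$ are $(\kk+s)^{-1}$-Lipschitz on a fixed ball about $0$. Put $y:=y_1-(\kk+s)e$ and $y':=y_2+(\kk+s)e$. Expand $\ph_{p_i}$ at $y_i$, using convexity for the lower bounds and the Lipschitz gradient for the upper bounds. This gives
\begin{align*}
\ph_{p_1}(y')-\ph_{p_1}(y)&\ge\la x_1,y'-y\ra-\tfrac12(\kk+s)\|e\|^2,\\
\ph_{p_2}(y)-\ph_{p_2}(y')&\ge\la x_2,y-y'\ra-\tfrac12(\kk+s)\|e\|^2.
\end{align*}
The right-hand sides add up to $(\kk+s)\|e\|^2-\la y_1-y_2,e\ra$. Lemma~\ref{osc} and \eqref{lin} yield
\[
(\kk-\ve)\|e\|^2\le\big(\Delta+\ve+L_f\|e\|\big)\,d(p_1,p_2).
\]
Taking the upper limit, and then letting $\ve\downarrow0$ and $\kk\uparrow\kk^*$, proves \eqref{hol}.\eop

We turn to the Lipschitzian property with $P=\R^n$. Let $\cG(w)$ be the set of all $(z,q)\in X\times\R^n$ for which there are $(x_k,p_k,u_k)\to(\ox,\op,\hat v)$ and
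\begin{equation}\label{joint}
(z_k,q_k)\in(\Hat D^*\partial_xg)(x_k,p_k,u_k)(w_k)\quad\mbox{with}\quad w_k\wto w,\;\;Aw_k+z_k\to z,\;\;q_k\to q.
\end{equation}

\begin{Theorem}{\bf(pointbased characterization of Lipschitzian full stability).}\label{lip} Let $X$ be a Hilbert space and $P=\R^n$. Then $\ox$ is Lipschitzian fully stable if and only if $(A,g)$ satisfies the Legendre condition and
\begin{gather}
(0,q)\in\cG(0)\;\Longrightarrow\;q=0,\label{l1}\\
\la z,w\ra>0\quad\mbox{whenever }(z,q)\in\cG(w),\;w\ne0.\label{l2}
\end{gather}
\end{Theorem}
{\bf Proof.} Write $R(y,p):=R_p(y)$. We start with three observations.

First, $R$ is continuous near $(0,\op)$. This follows from Theorem~\ref{MN}(a) for the base $(A+sI)x-\hat v$, since $\kk(A+sI)=\Lambda^{-1}>0$. Second, $p\mapsto\gph\partial g_p$ is Lipschitz-like around $(\op,(0,\hat v))$ if and only if $R$ is Lipschitz near $(0,\op)$. Indeed, the graphs of $\partial g_p$ and $R_p$ correspond under a fixed affine isomorphism, and the mappings $R_p$ have a common Lipschitz constant. Third, in the notation of \eqref{dict}, fact (F1) gives
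\begin{equation}\label{dict2}
(-w,q)\in\Hat\partial\la-\zeta,R\ra(y,p)\;\Longrightarrow\;(z,q)\in(\Hat D^*\partial_xg)(x,p,u)(w),
\end{equation}
and the converse holds when $R$ is Lipschitz.

Let $\ox$ be Lipschitzian fully stable. Then $\kk(A)>0$ and $R$ is Lipschitz by Theorem~\ref{MN}(b). Freezing $p$ shows that $(w_k,z_k)$ in \eqref{joint} is a test sequence. Hence Theorem~\ref{main} gives the Legendre condition and \eqref{l2}. If \eqref{joint} holds with $z=w=0$, then $w_k\to0$ by \eqref{nbh}, and so $\zeta_k:=z_k+(A+sI)w_k\to0$. The converse of \eqref{dict2} bounds $\|q_k\|$ by a fixed multiple of $\|\zeta_k\|$, which proves \eqref{l1}.

Conversely, assume the three conditions. We claim that the regular subgradients $(-w,q)$ of the functions $\la-\zeta,R\ra$ with $\|\zeta\|=1$ are uniformly bounded near $(0,\op)$. We always have $\|w\|\le1/a$. If $\|q_k\|\to\infty$ along some $(y_k,p_k)\to(0,\op)$, then \eqref{dict2} and division by $\|q_k\|$ produce $(0,q)\in\cG(0)$ with $\|q\|=1$, contrary to \eqref{l1}. This proves the claim, and (F2) shows that $R$ is Lipschitz near $(0,\op)$.

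Now let $z\in\cH_A(w)$ with $w\ne0$. Take a corresponding test sequence and the associated $y_k,p_k,\zeta_k$ from \eqref{dict}. Then $(-w_k,0)$ is a regular subgradient at $(y_k,p_k)$ of the sum of $\la-\zeta_k,R\ra$ and the indicator function of $X\times\{p_k\}$. By (F3) there are $(y_k',p_k')\to(0,\op)$ and
\[
(-w_k',q_k)\in\Hat\partial\la-\zeta_k,R\ra(y_k',p_k')\quad\mbox{with }w_k'-w_k\to0.
\]
The sequence $q_k$ is bounded because $\zeta_k$ is, so we may assume that $q_k\to q$. With $z_k':=\zeta_k-(A+sI)w_k'$ we have $w_k'\wto w$ and $Aw_k'+z_k'\to z$. Thus $(z,q)\in\cG(w)$ by \eqref{dict2}, and \eqref{l2} yields \eqref{pd}. Theorems~\ref{main} and \ref{MN} complete the proof.\eop

Note that $(z,q)\in\cG(w)$ implies $(z-Aw,q)\in(D^*\partial_xg)(\ox,\op,\hat v)(w)$, and that the converse holds if $\dim X<\infty$. Thus Theorem~\ref{lip} contains \cite[Theorem~4.7]{MN}. It also shows that the two conditions of that theorem remain sufficient in Hilbert spaces under the Legendre condition.

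\section{Full Stability in Variational Inequalities with Convex Potentials}

The Legendre condition can often be checked without computing any coderivative.

\begin{Proposition}{\bf(verification of the Legendre condition).}\label{leg} Suppose that $B$ is self-adjoint, that $g_p+\frac12\la B\cdot,\cdot\ra$ is convex for all $p$ near $\op$, and that $\la(A-B)w,w\ra$ is a Legendre form. Then $(A,g)$ satisfies the Legendre condition. Hence H\"olderian full stability is equivalent to \eqref{pd} alone.
\end{Proposition}
{\bf Proof.} Regular coderivatives of convex subdifferentials are positive-semidefinite. This known fact also follows from Theorem~\ref{spec} with $A=0$, $r=0$, and a constant test sequence. Hence $\la z_k+Bw_k,w_k\ra\ge0$ for large $k$ along any test sequence for $g$. Thus $\la Aw_k+z_k,w_k\ra\ge\la(A-B)w_k,w_k\ra$, and the assertion follows.\eop

In the rest of this section, $g$ is a proper l.s.c.\ convex function independent of $p$, for instance the indicator function of any nonempty closed convex set. Then (A2) and (A3) hold, and the two kinds of full stability coincide by Theorem~\ref{MN}. Suppose that $\la Aw,w\ra$ is a Legendre form. By Lemma~\ref{rank} for the zero potential, we can write $A=E+K$, where $E$ is self-adjoint and coercive and $K$ is compact. Fix any such decomposition and put
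\[
R:=(E+\partial g)^{-1},\qquad\oy:=E\ox+\hat v.
\]
The mapping $R$ is single-valued and Lipschitz on $X$. The next result replaces the separate necessary and sufficient conditions of \cite[Theorem~5.4]{MN} by one condition, and it needs no polyhedricity.

\begin{Corollary}{\bf(arbitrary convex potentials).}\label{vi} In this setting, $\ox$ is fully stable if and only if
\[
\la\xi,b\ra+\la Kb,b\ra>0\quad\mbox{for all }\xi\in X\mbox{ and }b\in\partial\la\xi,R\ra(\oy),\;b\ne0.
\]
\end{Corollary}
{\bf Proof.} As in \eqref{dict}, the test sequences are exactly those with $-w_k\in\Hat\partial\la\xi_k,R\ra(y_k)$ for some $y_k\to\oy$, where $\xi_k:=-z_k-Ew_k$. If $w_k\wto w$, then compactness of $K$ shows that $Aw_k+z_k\to z$ if and only if $\xi_k\to\xi:=Kw-z$. The Lipschitz constants of $\la\xi_k-\xi,R\ra$ then tend to zero, so (F3) allows us to replace $\xi_k$ by $\xi$ without changing the weak limit. Hence $z\in\cH_A(w)$ if and only if $b:=-w\in\partial\la\xi,R\ra(\oy)$. Since $\la z,w\ra=\la\xi,b\ra+\la Kb,b\ra$, Proposition~\ref{leg} with $B=0$ gives the result.\eop

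We compute this criterion for pointwise constraints and costs, extending the result on scalar box constraints in \cite[Corollary~5.8]{MN} when $A$ has the form specified below. Let $\Omega$ be a bounded open subset of a Euclidean space, let $X=L^2(\Omega;\R^m)$, and let $g(x)=\int_\Omega j(x(t))\,dt$ with $j$ proper, l.s.c., and convex. Assume that $A=\alpha I+K$ with $\alpha>0$ and $K$ compact. Then $R(y)(t)=\pi(y(t))$, where $\pi:=(\alpha I+\partial j)^{-1}$ is a Lipschitz gradient mapping on $\R^m$. Let $J_B\pi(c)$ be the set of limits of Jacobians of $\pi$ at differentiability points tending to $c$, and let $J\pi(c)$ be its convex hull. These matrices are symmetric.

\begin{Corollary}{\bf(integral potentials).} In this setting, $\ox$ is fully stable if and only if
\[
\la\xi,W\xi\ra+\la KW\xi,W\xi\ra>0
\]
for every measurable selection $W(t)\in J\pi(\oy(t))$ and every $\xi\in X$ with $W\xi\ne0$.
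\end{Corollary}
{\bf Proof.} By Clarke's rules for integral functionals and compositions \cite[Theorems~2.7.5 and 2.6.6]{C}, each $b\in\partial\la\xi,R\ra(\oy)$ satisfies $b(t)\in J\pi(\oy(t))\xi(t)$ a.e. Measurable selection gives $b=W\xi$, so Corollary~\ref{vi} proves sufficiency.

Conversely, full stability and (A1) give $\kk>0$ such that
\[
\la y'-y,e\ra+\la Ke,e\ra\ge\kk\|e\|^2,\qquad e:=R(y')-R(y),
\]
for all $y,y'$ near $\oy$. Suppose that $\pi$ is differentiable at $y(t)$ for a.e.\ $t$. Taking $y'=y+\tau\xi$ and letting $\tau\downarrow0$, we get by dominated convergence
\begin{equation}\label{W}
\la\xi,W\xi\ra+\la KW\xi,W\xi\ra\ge\kk\|W\xi\|^2
\end{equation}
for $W=\nabla\pi(y(\cdot))$. Every measurable selection of $J_B\pi(\oy(\cdot))$ is a uniform limit of such functions $W$ with $y\to\oy$ uniformly: for each $t$, choose the first sufficiently close element of a fixed dense sequence in $\gph\nabla\pi$. Since Lebesgue measure is nonatomic, every measurable selection of $J\pi(\oy(\cdot))$ is the weak$^*$ limit in $L^\infty$ of a sequence of selections of $J_B\pi(\oy(\cdot))$. Inequality \eqref{W} survives both limits, because $K$ is compact and the norm is weakly l.s.c.\eop

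\section{Sharpness of the Characterizations}

Until Example~\ref{ex2}, the parameter $p$ is absent, $\ox=\ov=0$, and $f(x)=Ax$ with $A$ self-adjoint. We first build convex potentials with prescribed directions of small curvature.

\begin{Lemma}{\bf(model potentials).}\label{model} Let $a_k$ be unit vectors in an infinite-dimensional space $X$. There is a proper l.s.c.\ convex function $g$ with $0\in\partial g(0)$ such that:

{\bf(a)} Every bounded test sequence has the form $w_k=c_ka_{n_k}+o(1)$, where $c_k\in\R$ is bounded and $n_k\to\infty$.

{\bf(b)} Some test sequence satisfies $w_k-a_k\to0$ and $z_k\to0$.
\end{Lemma}
{\bf Proof.} Choose smooth functions $\chi_k\colon\R\to[0,1]$ with compact support in $(2^{-k},2^{1-k})$ and with $\chi_k(3\cdot2^{-k-1})=1$. For $\delta_k\in(0,1)$, put
\[
\psi_k(t):=k\delta_k\sqrt{\delta_k^2+t^2},\qquad\ph(u):=\tfrac14\|u\|^4+\sum_{k\ge1}\chi_k(\|u\|)\,\psi_k(\la a_k,u\ra).
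\]
On $[-1,1]$ we have $|\psi_k|,|\psi_k'|\le2k\delta_k$. Also $\psi_k''>0$ and $\psi_k''(0)=k$. Take $\delta_k$ so small that the $k$th summand is at most $\|u\|^4$, its gradient has norm at most $\|u\|^3$, and its Hessian differs from $\chi_k\psi_k''\,a_k\otimes a_k$ by at most $\|u\|^2$ in norm. Then, for $2^{-k}\le\|u\|\le2^{1-k}$,
\[
\nabla^2\ph(u)=\chi_k(\|u\|)\,\psi_k''(\la a_k,u\ra)\,a_k\otimes a_k+N(u),\qquad0\le N(u)\le4\|u\|^2I.
\]
Moreover, $\nabla\ph(u)=O(\|u\|^3)$, so $\nabla\ph$ has derivative zero at the origin. Thus $\ph$ is convex and everywhere twice differentiable.

Let $g$ be the convex conjugate of $\ph$, so that $\partial g=(\nabla\ph)^{-1}$. By (F1), we have $z\in(\Hat D^*\partial g)(\nabla\ph(u),u)(w)$ if and only if $w=\nabla^2\ph(u)z$. This gives (a). For (b), take $z_k=a_k/k$ and $u_k\perp a_k$ with $\|u_k\|=3\cdot2^{-k-1}$.\eop

\begin{Proposition}{\bf(Legendre forms are the exact class).} For a given $A$, condition \eqref{pd} implies full stability for every l.s.c.\ convex $g$ with $0\in\partial g(0)$ if and only if $\la Aw,w\ra$ is a Legendre form.
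\end{Proposition}
{\bf Proof.} The ``if'' part follows from Proposition~\ref{leg}. If the form is not Legendre, there are unit vectors $a_k\wto0$ with $\limsup\la Aa_k,a_k\ra\le0$. Take $g$ from Lemma~\ref{model}. By (a), $\cH_A(w)=\emptyset$ for $w\ne0$, so \eqref{pd} holds. By (b), $\kk(A)\le0$, so full stability fails.\eop

In finite dimensions, \eqref{pd} splits into the sum of $\la Aw,w\ra$ and a term depending only on $g$. In infinite dimensions no criterion of this form exists, whichever second-order subdifferential of $g$ is used. This is why $A$ appears inside the limit in Definition~\ref{lim}.

\begin{Proposition}{\bf(no split criterion).} There is an l.s.c.\ convex function $g$ on $X=\ell^2$ with $0\in\partial g(0)$ for which no set $D\subset X\times X$ has the following property: for every Legendre form $\la Aw,w\ra$, full stability is equivalent to
\begin{equation}\label{split}
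\la Aw,w\ra+\la z,w\ra>0\quad\mbox{for all }(w,z)\in D,\;w\ne0.
\end{equation}
\end{Proposition}
{\bf Proof.} Let $e_0,e_1,\dots$ be an orthonormal basis, and take $g$ from Lemma~\ref{model} with $a_k=(e_0+e_k)/\sqrt2$. We claim that, for Legendre forms, full stability is equivalent to $\liminf\la Aa_k,a_k\ra>0$. Necessity follows from (b). For sufficiency, take $z\in\cH_A(w)$ with $w\ne0$ and a corresponding test sequence, which is bounded. In (a) we then have $\liminf|c_k|>0$. Since $\la z_k,w_k\ra\ge0$ by convexity,
\[
\la z,w\ra\ge\liminf_{k\to\infty}c_k^2\la Aa_{n_k},a_{n_k}\ra>0,
\]
and Proposition~\ref{leg} proves the claim.

For $A_0:=I-3e_0\otimes e_0$ we have $\la A_0a_k,a_k\ra=-1/2$, so full stability fails. A set $D$ with the stated property would therefore contain a pair $(w,z)$ with $w\ne0$ and $\la A_0w+z,w\ra\le0$. Let $\Pi$ be the orthogonal projection onto $\{e_0,w\}^\perp$, and put $A_1:=A_0+4\Pi$. Both $A_0$ and $A_1$ are finite-rank perturbations of positive multiples of $I$, so they define Legendre forms. Since $\la A_1a_k,a_k\ra\to3/2$, full stability holds for $A_1$. But $A_1w=A_0w$, so \eqref{split} fails for $A_1$.\eop

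\begin{Example}{\bf(PSNC cannot replace the Legendre condition).} {\rm Let $X=L^2(\R)$ and $A=I$. Let $e(\tau)$ be the translate by $\tau$ of a fixed smooth function with compact support and unit norm. Then $e'$ and $e''$ are bounded, and $e(\tau)\wto0$ as $\tau\to\infty$. For $0<\|x\|\le1/4$, put
\[
\tau(x):=\log\log(1/\|x\|),\qquad e_x:=e(\tau(x)),\qquad g(x):=-\la e_x,x\ra^2.
\]
Set $g(0):=0$, and $g:=\infty$ outside this ball. As $x\to0$, we have $\|x\|\,\|\nabla\tau(x)\|\to0$ and $\|x\|^2\|\nabla^2\tau(x)\|\to0$. Hence
\[
\nabla g(x)=-2\la e_x,x\ra e_x+o(\|x\|),\qquad\nabla^2g(x)=-2e_x\otimes e_x+o(1).
\]
Thus $\nabla g$ is Lipschitz near $0$, and (A2) holds. For each $w$ we have $\la w,\nabla g(x)\ra=o(\|x\|)$, so $(\Hat D^*\partial g)(0,0)(w)=\{0\}$.

The operator $I-2e_x\otimes e_x$ is an isometry. Therefore every test sequence satisfies $\|w_k+z_k\|=(1+o(1))\|w_k\|$, and $(I,g)$ is PSNC. Also $z_k\wto0$ whenever $w_k$ is bounded, so $\cH_I(w)=\{w\}$ and \eqref{pd} holds. However, taking $w_k=e_{x_k}$ with $0\ne x_k\to0$ shows that $-1\in\sigma(I,g)$, and full stability fails. The example also shows that condition (iii) of Theorem~\ref{main} cannot be restricted to $t=0$.}
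\end{Example}

\begin{Example}{\bf(the H\"older constant is attained).}\label{ex2} {\rm Let $X=P=\R$, $\ox=\op=\ov=0$, and $f(x,p)=x$. Let $T$ be the $4$-periodic function equal to $1-|t|$ on $[-2,2]$. Put $\beta(p):=pT(1/p)$ and $\beta(0):=0$, and define
\[
g(x,p):=\beta(p)x\;\mbox{ if }|x|\le|p|,\qquad g(x,p):=\infty\;\mbox{ otherwise}.
\]
Each $g_p$ is convex and $g$ is continuous on its closed domain, so (A2) holds and $\kk(1)\ge1$. Given $|x|\le|p|$ and $p'$, let $x'$ be the projection of $x$ onto $[-|p'|,|p'|]$, and put $c:=\min\{|p|,|p'|\}$. Then $|x'-x|\le|p-p'|$, $|x'|\le c$, and $c|\beta(p)-\beta(p')|\le(1+c)|p-p'|$. Hence
\[
g(x',p')-g(x,p)\le(1+2|p|)\,|p-p'|.
\]
This gives (A3). It also gives $|q|\le1+2|p|+|u|$ for $(u,q)\in\Hat\partial g(x,p)$. Thus $Y\subset[-1,1]$ and $\Delta/\kk^*\le2$.

On the other hand, $\vt(0,p)=-\beta(p)$. For $p=1/(4k)$ and $p'=1/(4k+2)$,
\[
\frac{|\vt(0,p)-\vt(0,p')|^2}{|p-p'|}=\frac{(p+p')^2}{2pp'}\ge2.
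\]
So equality holds in \eqref{hol}, and the threshold for $\ell$ in \eqref{moduli} cannot be lowered.}
\end{Example}

\end{document}
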